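\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{{\cal A}}
\newcommand{\E}{{\bf E}}
\newcommand{\Ex}{E_{n\Theta_\xi}}
\newcommand{\Em}{E_{n\Theta_\mu}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\title{\sc A Short Proof of the Error Bound\\ for Universal Prediction\\ of Nonbinary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor based on a Bayes mixture $\xi$ makes almost as few errors as
one that knows the true distribution $\mu$. For every finite alphabet,
Hutter bounded the expected excess by $H+\sqrt{4EH+H^2}$, where $E$ is the
expected number of errors of the informed predictor and $H$ is the relative
entropy between $\mu$ and $\xi$. This bound is derived here from one use of
$\ln u\le u-1$ and one elementary integral. The argument needs no
inequality between relative entropy and Euclidean or variational distance,
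no reduction to a binary alphabet, and no distinction between rounds in
which the two predictors agree and disagree. Replacing one equality by an
inequality extends it, with the same constants, to all bounded loss
functions.
\end{abstract}

\section{Introduction}\label{secInt}

If the distribution $\mu$ of a sequence $x_1x_2\dots$ is known, the best
guess for the next symbol is the one of highest conditional
$\mu$-probability. If we know only a countable class containing $\mu$, we
can follow Solomonoff \cite{Sol64,Sol78} and guess according to a mixture
$\xi$ of the class. Hutter \cite{Hut01} showed that this costs little,
whatever the finite alphabet. His main result, Theorem \ref{thErr} below,
bounds the additional errors in terms of the relative entropy between $\mu$
and $\xi$.

The original proof compares relative entropy with the squared distance
between the conditional distributions, and then squared distance with
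errors. The shortest published proof known to us
\cite[Sec.~3.3]{Hut03a} streamlines the second comparison and quotes the
first, an inequality of Pinsker type. We compare errors with relative
entropy directly. Consider a bet that the $\mu$-predictor will beat the
$\xi$-predictor in the next round. According to $\xi$ this bet is at best
fair, so according to $\mu$ its expected logarithmic return is at most the
relative entropy. We choose the payoff so that this return is a linear
combination of the two error probabilities. The theorem follows by
choosing the stake.

The tools are classical. Bounding logarithmic return by relative entropy
goes back to Kelly \cite{Kel56}, and is the easy half of the
Donsker--Varadhan formula. Multiplying a weight by a fixed factor for each
error is the device behind weighted majority and Hedge \cite{LW94,FS97}.
Bets on the score difference of two forecasters are used in \cite{HZ22}.
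The closest result is a bound for mismatched classifiers by Yang, Eminyan,
Schl\"uter and Ney \cite{Yang24,Yang25}, who build on \cite{Sch13}. It
implies our intermediate inequality (\ref{key}), but has a considerably
longer proof (see Section \ref{ssecSharp}). Our contribution is the short
derivation and its extension to general losses.

Section \ref{secSetup} fixes notation. Section \ref{secConv} defines the
relative entropy and proves the convergence theorem of \cite{Hut01} by
standard arguments, so that both theorems of that paper are covered. The
new proof is in Section \ref{ssecProof} and makes no use of Sections
\ref{ssecLower} and \ref{ssecConv}. Section \ref{secGen} treats general
losses and semimeasures. For background on universal prediction see
\cite{LV97,MF98}.

\section{Setup}\label{secSetup}

\subsection{Strings and Probability Distributions}
Let $\A$ be a finite alphabet, and write $x_{1:n}=x_1\dots x_n$ and
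$x_{<k}=x_{1:k-1}$. For a distribution $\rho$ on infinite sequences over
$\A$, the probability of the prefix $x_{1:n}$ is $\rho(x_{1:n})$, and
$\rho(i|x_{<k})=\rho(x_{<k}i)/\rho(x_{<k})$ for $i\in\A$. Expectations $\E$
refer to the true distribution $\mu$. Histories of $\mu$-probability zero
contribute nothing and are left out throughout.

\subsection{Universal Prior Probability Distribution}
Let $M$ be a finite or countable class of distributions with $\mu\in M$,
and let $w_\nu>0$, $\nu\in M$, be weights with sum $1$. The mixture is
\begin{equation}\label{dom}
  \xi(x_{1:n}) := \sum_{\nu\in M}w_\nu\,\nu(x_{1:n})
  \;\ge\; w_\mu\,\mu(x_{1:n}).
\end{equation}
Given a history $x_{<k}$, we abbreviate
\[
  y_i:=\mu(i|x_{<k}),\qquad z_i:=\xi(i|x_{<k}),\qquad i\in\A .
\]
By (\ref{dom}), $z_i$ is well defined, and $z_i>0$ whenever $y_i>0$.

\section{Convergence}\label{secConv}

\subsection{Upper Bound for the Relative Entropy}
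The instantaneous and total relative entropies are
\begin{equation}\label{defH}
  h_k:=\sum_{i:\,y_i>0}y_i\ln\frac{y_i}{z_i},\qquad
  H_n:=\sum_{k=1}^n\E[h_k].
\end{equation}
The conditional probabilities telescope, so (\ref{dom}) gives Solomonoff's
bound
\begin{equation}\label{upper}
  H_n=\E\sum_{k=1}^n\ln\frac{\mu(x_k|x_{<k})}{\xi(x_k|x_{<k})}
     =\E\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}\;\le\;\ln\frac1{w_\mu}.
\end{equation}

\subsection{Lower Bound for the Relative Entropy}\label{ssecLower}
For the convergence theorem alone we need
\begin{equation}\label{lower}
  \sum_i(y_i-z_i)^2\;\le\;h_k .
\end{equation}
We use the standard computation showing that negative entropy is strongly
convex (see e.g.\ \cite{BT03}). Discard the letters with $z_i=0$, for which
also $y_i=0$. Put $v_i=y_i-z_i$, $p_i=z_i+tv_i$ and
$f(t)=\sum_ip_i\ln(p_i/z_i)$, with $0\ln0=0$. Then $f$ is continuous on
$[0,1]$, $f(0)=0$ and $f(1)=h_k$. From $\sum_jv_j=0$ we get $f'(0)=0$ and
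$2|v_i|\le\sum_j|v_j|$. Since $\sum_ip_i=1$, Cauchy--Schwarz gives, for
$0\le t<1$,
\[
  f''(t)=\sum_i\frac{v_i^2}{p_i}\;\ge\;\Big(\sum_i|v_i|\Big)^2
  \;\ge\;2\sum_iv_i^2 .
\]
Integrating twice proves (\ref{lower}).

\subsection{Convergence of $\xi$ to $\mu$}\label{ssecConv}

\begin{theorem}[Convergence \cite{Hut01}]\label{thConv}
For every $n$,
\[
  \sum_{k=1}^n\E\sum_{i\in\A}\big(\mu(i|x_{<k})-\xi(i|x_{<k})\big)^2
  \;\le\;H_n\;\le\;\ln\frac1{w_\mu}.
\]
With $\mu$-probability $1$,
$\max_i|\mu(i|x_{<k})-\xi(i|x_{<k})|\to0$ as $k\to\infty$.
\end{theorem}

The inequalities follow from (\ref{lower}) and (\ref{upper}). By monotone
convergence the infinite series of squared differences has finite
expectation. It therefore converges almost surely, and its terms tend to
zero. \eop

\section{Error Bounds}\label{secErr}

\subsection{Total Expected Numbers of Errors}
After seeing $x_{<k}$, the scheme $\Theta_\rho$ predicts a letter
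$x_k^{\Theta_\rho}$ that maximizes $\rho(\cdot|x_{<k})$. Ties may be broken
by any rule. Its conditional error probability in round $k$ and its expected
number of errors in $n$ rounds are
\begin{equation}\label{defE}
  e_{k\Theta_\rho}:=1-\mu(x_k^{\Theta_\rho}|x_{<k}),\qquad
  E_{n\Theta_\rho}:=\sum_{k=1}^n\E[e_{k\Theta_\rho}].
\end{equation}
The informed scheme $\Theta_\mu$ minimizes the error probability after
every history, so $\Em\le\Ex$.

\subsection{Error Bound}

\begin{theorem}[Error bound \cite{Hut01}]\label{thErr}
For every finite alphabet, every $\mu\in M$ and every $n$,
\[
  0\;\le\;\Ex-\Em\;\le\;H_n+\sqrt{4\Em H_n+H_n^2}
  \;\le\;2H_n+2\sqrt{\Em H_n},
\]
where $H_n\le\ln(1/w_\mu)$ by (\ref{upper}).
\end{theorem}

Thus $\Ex$ stays bounded if $\Em$ does, and otherwise their ratio tends
to~$1$.

\subsection{Proof of Theorem \ref{thErr}}\label{ssecProof}

\paragraph{The bet.} We first show that
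\begin{equation}\label{key}
  \Ex\ln(1+t)+\Em\ln(1-t)\;\le\;H_n\qquad\mbox{for }0\le t<1 .
\end{equation}
Fix a history $x_{<k}$. If the next letter is $i$, let $a_i,b_i\in\{0,1\}$
be the errors of $\Theta_\xi$ and $\Theta_\mu$ respectively, and let the
payoff be
\begin{equation}\label{payoff}
  r_i:=(1+t)^{a_i}(1-t)^{b_i}\;=\;(1+ta_i)(1-tb_i)\;\le\;1+t(a_i-b_i).
\end{equation}
Since $\Theta_\xi$ minimizes the $\xi$-probability of an error,
$\sum_iz_ia_i\le\sum_iz_ib_i$, and hence $\sum_iz_ir_i\le1$. Now
$e_{k\Theta_\xi}=\sum_iy_ia_i$ and $e_{k\Theta_\mu}=\sum_iy_ib_i$, so
$\ln u\le u-1$ gives
\[
  e_{k\Theta_\xi}\ln(1+t)+e_{k\Theta_\mu}\ln(1-t)-h_k
  =\!\sum_{i:\,y_i>0}\!y_i\ln\frac{z_ir_i}{y_i}
  \le\!\sum_{i:\,y_i>0}\!(z_ir_i-y_i)\le0 .
\]
Taking expectations and summing over $k$ proves (\ref{key}).

\paragraph{The stake.} Put $D=\Ex-\Em$ and $S=\Ex+\Em$, so that
$0\le D\le S$. Inequality (\ref{key}) at $t=0$ says that $H_n\ge0$, so we
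may assume $D>0$. Write the left side of (\ref{key}) as the integral of
its derivative. For $0\le t<D/S$ this yields
\[
  H_n\;\ge\;\int_0^t\frac{D-Su}{1-u^2}\,du\;\ge\;\int_0^t(D-Su)\,du
  \;=\;Dt-\tfrac12St^2 .
\]
Letting $t\uparrow D/S$ gives $D^2\le2SH_n$. As $S=D+2\Em$, this reads
\[
  (D-H_n)^2\;\le\;4\Em H_n+H_n^2 ,
\]
which proves the middle inequality of the theorem. The last one follows
from $\sqrt{p+q}\le\sqrt p+\sqrt q$. \eop

\subsection{Comparison with Earlier Proofs}
Written out in full, the proof in \cite{Hut03a} consists of
\begin{enumerate}
\item the binary Pinsker inequality, an estimate in two variables;
\item its extension (\ref{lower}) to general alphabets, obtained in
  \cite{Hut01} by splitting the alphabet into two parts and using the
  nonnegativity of relative entropy on each;
\item a bound on the excess error in terms of squared distance and the
  expected number $Q_n$ of rounds in which the predictors disagree;
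\item the optimization of a free parameter in that bound;
\item the estimate $Q_n\le\Ex+\Em$.
\end{enumerate}
It ends by solving the same quadratic inequality as we do. The proof in
\cite{Hut01} has a constrained minimization in four variables in place of
steps 3 and 5. Steps 1 and 2 can be replaced by Section \ref{ssecLower},
but (\ref{lower}) remains a separate lemma on which the other steps build.

In Section \ref{ssecProof}, neither the squared distance nor $Q_n$ occurs.
The first paragraph is the usual proof that relative entropy is
nonnegative, with $z_i$ replaced by $z_ir_i$. The second chooses the
parameter. All that survives of step 1 is the comparison with a fair coin,
which is contained in the estimate $1-u^2\le1$ under the integral. The
longer route does have a by-product that ours lacks: \cite{Hut03a} also
obtains the bound with the total squared distance in place of $H_n$.

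\section{Generalizations}\label{secGen}

\subsection{General Loss Function}
Suppose that action $c$ in round $k$ incurs the loss
$l^k_{ic}(x_{<k})\in[l_{min},l_{min}+l_\Delta]$ if $x_k=i$, where
$l_\Delta>0$. The scheme $\Lambda_\rho$ takes an action minimizing
$\sum_i\rho(i|x_{<k})\,l^k_{ic}(x_{<k})$, which we assume to exist. Let
$L_{n\Lambda_\rho}$ be its total $\mu$-expected loss in $n$ rounds.

\begin{theorem}[Loss bound]\label{thLoss}
For every $n$,
\[
  0\le L_{n\Lambda_\xi}-L_{n\Lambda_\mu}\le l_\Delta H_n+
  \sqrt{4(L_{n\Lambda_\mu}-nl_{min})\,l_\Delta H_n+l_\Delta^2H_n^2}.
\]
\end{theorem}

This bound is stated in \cite[Sec.~5.1]{Hut01}. In \cite[Sec.~5]{Hut03b}
a slightly weaker form is proved by Lagrange multipliers and an analysis
of two binary cases. The proof of the form above is postponed there,
because it was long and partly numerical or graphical.

To prove it, replace $l$ by $(l-l_{min})/l_\Delta$, so that losses lie in
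$[0,1]$. In Section \ref{ssecProof}, let $a_i,b_i\in[0,1]$ be the losses of
$\Lambda_\xi$ and $\Lambda_\mu$ on letter $i$. Convexity in the exponent
gives $(1+t)^{a_i}\le1+ta_i$ and $(1-t)^{b_i}\le1-tb_i$, so the middle
equality of (\ref{payoff}) becomes ``$\le$''. The definitions of the two
schemes give $\sum_iz_ia_i\le\sum_iz_ib_i$ and $D\ge0$. The rest of the
proof is unchanged, and undoing the scaling gives the claim. \eop

\subsection{A Sharper Bound}\label{ssecSharp}
For $D>0$ we can let $t\uparrow D/S$ in (\ref{key}) without estimating the
integral. With $0\ln0=0$ the result is
\begin{equation}\label{sharp}
  \Ex\ln\frac{2\Ex}{\Ex+\Em}+\Em\ln\frac{2\Em}{\Ex+\Em}\;\le\;H_n .
\end{equation}
For a classification problem whose two error rates sum to less than $1$,
this is the bound of \cite[Thm.~2]{Yang24}, and a linear version appears in
\cite{Yang25}. The proof in \cite{Yang24} starts from a local
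$f$-divergence inequality, separates the observations on which the two
decision rules agree, and then applies two further lemmas and convexity.
Our derivation gives (\ref{sharp}) for all losses in $[0,1]$ as well. If
$\Em=0$, then (\ref{sharp}) and (\ref{upper}) give the halving bound
$\Ex\le\log_2(1/w_\mu)$, for which \cite{Hut03a} uses a separate argument.

\subsection{Semimeasures}
Solomonoff's unnormalized prior satisfies only $\sum_iz_i\le1$. This is
enough to conclude $\sum_iz_ir_i\le1$ from (\ref{payoff}). If the empty
string has $\xi$-mass at most $1$, the product of the conditionals is at
least $\xi(x_{1:n})$, so $H_n\le\ln(1/w_\mu)$ persists too. Hence Theorems
\ref{thErr} and \ref{thLoss} hold for every measure $\mu$ and every
semimeasure $\xi\ge w_\mu\mu$. For the error bound this was noted in
\cite{Hut03a}.

\section{Summary}\label{secSum}
Hutter's error bound has been proved with its original constants for every
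finite alphabet. A single bet, whose payoff is multiplied by $1+t$ when
$\Theta_\xi$ errs and by $1-t$ when $\Theta_\mu$ errs, gives a linear
inequality between the two error counts and the relative entropy. Choosing
$t$ gives the theorem. The same argument covers bounded losses and
semimeasures.

\end{document}
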